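# On Adversarial Noise in *Zeroth-Order* Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *zeroth-order* convex-concave optimization, an algorithm seeks a saddle point while observing only payoff values. We ask how much adversarial error $\Delta$ in these values is compatible with duality gap $\varepsilon$. Existing methods for Lipschitz payoffs in dimension $d$ require $\Delta=O(\varepsilon^2/\sqrt d)$. We give a polynomial-time method that tolerates errors of order $\varepsilon/d$, and we determine the trade-off between noise and queries. Once the budget $Q$ exceeds a fixed polynomial, the largest tolerable error is, up to universal constants,
$$\varepsilon\,\frac{\log Q}{d}+\varepsilon^2\sqrt{\frac{\log Q}{d}} .$$
The same method is optimal for smooth and for strongly convex-concave payoffs, where only the second term changes. That term relies on queries slightly outside the feasible sets. For Lipschitz payoffs on worst-case sets, we prove that it disappears when such queries are forbidden.

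## 1 Introduction

In *zeroth-order convex-concave optimization*, the task is to solve $\min_x\max_y f(x,y)$ from evaluations of $f$ alone. A typical example is robust training against a simulator: one player picks a model, the other picks a disturbance, and the simulator reports a loss. Simulators have systematic errors, which repeated evaluation does not remove. A standard model lets an adversary change every value by at most $\Delta$.

For minimization, the effect of such errors is known up to logarithms in one important case. Consider a 1-Lipschitz convex function on a well-rounded body of unit diameter. Risteski and Li (2016) showed that the largest error compatible with accuracy $\varepsilon$ in polynomial time is about $\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$. They asked what happens on arbitrary bodies.

For saddle-point problems, Dvinskikh et al. (2022) attain $\varepsilon^2/\sqrt d$. This falls polynomially short of the minimization threshold when $\varepsilon\ll1/\sqrt d$. It was thus unclear whether a second player makes the problem more sensitive to noise.

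We aim to find the exact order of the tolerable noise. There are two obstacles.

- Gradient estimators divide the error by a smoothing radius, which must shrink with $\varepsilon$. For Lipschitz payoffs this makes the tolerance quadratic in $\varepsilon$.
- The two terms of the minimization threshold come from different algorithms. In a game, the players can be in different regimes, and nesting one solver inside another multiplies their losses.

**Contributions:**

- We give one algorithm whose running time is a polynomial times $e^{O(H)}$, for an explicit exponent $H$ (Theorem 1). It is a proximal method that solves an entropy-regularized game at each step.
- We prove that $e^{\Omega(H)}$ queries are necessary, for every Hölder smoothness exponent, with or without strong convexity (Theorem 2). A game therefore tolerates as much noise as the more fragile of its two players. For minimization, this also removes the logarithmic gap in the result of Risteski and Li.
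- We construct bodies on which feasible queries tolerate only $O(\varepsilon\log Q/d)$ noise, even at constant accuracy (Theorem 3). Together with Theorem 1, this settles the worst case of their question about arbitrary bodies.

The table gives the resulting thresholds when both players have the same parameters. Here $s=\sqrt{(\log Q)/d}$, $D$ is the diameter, $L$ is the Lipschitz or smoothness constant, and $\mu\ge2\varepsilon/D^2$ is the strong convexity constant. Each entry is tight up to universal constants under the conditions of Corollary 1.

| Payoffs | Largest tolerable $\Delta$ |
|---|---|
| Lipschitz, feasible queries only | $\varepsilon s^2$ |
| Lipschitz | $\varepsilon s^2+\varepsilon^2s/(LD)$ |
| Smooth | $\varepsilon s^2+\varepsilon^{3/2}s/(\sqrt L\,D)$ |
| Lipschitz, strongly convex-concave | $\varepsilon s^2+\varepsilon^{3/2}s\sqrt\mu/L$ |
| Smooth, strongly convex-concave | $\varepsilon s^2+\varepsilon s\sqrt{\mu/L}$ |

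## 2 Related Work

Our results draw on three areas: *approximately convex minimization*, *gradient-free saddle-point methods*, and *entropic regularization*.

**Approximately Convex Minimization:** Belloni et al. (2015) tolerate errors of order $\varepsilon/d$ by simulated annealing. Their method samples from nearly log-concave densities, an idea going back to Applegate and Kannan (1991). Singer and Vondrák (2015) and Risteski and Li (2016) prove lower bounds by hiding a random direction. Theorem 2 follows that strategy, with a construction that is smooth and loses no logarithms. Loginov et al. (2026) study admissible noise, together with call and round complexity, for minimizing highly smooth functions.

**Gradient-Free Saddle-Point Methods:** Beznosikov, Sadiev and Gasnikov (2020) and Dvinskikh et al. (2022) feed finite-difference estimates to first-order methods. The latter work is the closest to ours. Statkevich et al. (2024) ask, in an overparameterized setting, for larger admissible noise levels and for limits on them. These works aim at low query counts. We ask for the largest noise that any method can tolerate, and we accept a much larger polynomial cost.

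**Entropic Regularization:** Our inner loop is smooth fictitious play (Fudenberg and Levine 1995), which here approximates a quantal response equilibrium (McKelvey and Palfrey 1995). The mean of a Gibbs density with a Gaussian factor serves as an approximate proximal point in Chaudhari et al. (2017) and in Osher, Heaton and Wu Fung (2023). We handle constraints by a linearized distance penalty, as in Cutkosky and Orabona (2018). Our analysis shows how to set the temperature and the proximal weight so that these ingredients tolerate the optimal amount of noise.

## 3 Preliminaries

**Notation.** Norms are Euclidean, $B$ is the closed unit ball, and $\Pi_S$ is the projection onto $S$. The letters $c,C$ denote positive universal constants that may change between occurrences. For a density $p$, let $m(p)$ be its mean and let $\operatorname{Ent}(p)=\int p\log p$. A density used as the argument of a function denotes an expectation, as in $f(p,y)=\mathbb E_{x\sim p}f(x,y)$.

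We use three published results.

### Entropy Along Transport Paths

**Fact 1** (McCann 1997). *Let $p_0,p_1$ be compactly supported densities with finite entropy. There is a coupling $(Z_0,Z_1)$ of them such that, for every $\theta\in[0,1]$, the vector $(1-\theta)Z_0+\theta Z_1$ has a density $p_\theta$ with $\operatorname{Ent}(p_\theta)\le(1-\theta)\operatorname{Ent}(p_0)+\theta\operatorname{Ent}(p_1)$.*

### Sampling and Concentration

**Fact 2** (Andrieu et al. 2024, Theorem 1). *Let $U\in C^2(\mathbb R^d)$ satisfy $\alpha I\preceq\nabla^2U\preceq\Lambda I$ with $\alpha>0$. The Metropolis chain for the density proportional to $e^{-U}$, with proposals $\mathcal N(x,I/(\Lambda d))$, has spectral gap at least $c\alpha/(\Lambda d)$.*

**Fact 3** (Vershynin 2018, Theorem 5.1.4). *If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $g$ is 1-Lipschitz, then $\Pr[|g(v)-\mathbb Eg(v)|>s]\le2e^{-cds^2}$.*

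## 4 Formal Setting

### The Game

Player $i\in\{1,2\}$ has a compact convex set $X_i\subset\mathbb R^{d_i}$. It has diameter at most $D_i$ and contains a ball of radius $\rho_0>0$. Queries are allowed in $\Omega_i=X_i+w_iB$, where $w_i\ge0$ is the *margin*.

The payoff $f:\Omega_1\times\Omega_2\to\mathbb R$ is $G$-Lipschitz in each argument. The *losses* of player 1 are the functions $f(\cdot,y)$, and those of player 2 are the functions $-f(x,\cdot)$.

**Assumption 1** (regularity). *Every loss of player $i$ is $\mu_i$-strongly convex, with $\mu_i\ge0$. Its subgradients $g,g'$ at interior points $u,u'$ satisfy $\|g-g'\|\le L_i\|u-u'\|^{\nu_i}$, where $\nu_i\in[0,1]$ and $0^0=1$.*

The case $\nu_i=0$ covers Lipschitz losses, and $\nu_i=1$ covers smooth losses. No smoothness across the two players is assumed. The goal is to find $(\bar x,\bar y)\in X_1\times X_2$ with
$$\operatorname{gap}(\bar x,\bar y)=\max_{y\in X_2}f(\bar x,y)-\min_{x\in X_1}f(x,\bar y)\le\varepsilon .$$
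Deleting player 2 gives convex minimization, and all our results cover that case.

### Noise Model

A query returns $\tilde f(x,y)$, where $\tilde f$ is an arbitrary measurable function with $|\tilde f-f|\le\Delta$. As in the work on approximately convex minimization, the adversary knows the algorithm and fixes $\tilde f$ before the run. The algorithm knows the sets and all parameters. It *succeeds* if it reaches gap at most $\varepsilon$ with probability at least $2/3$.

### The Noise Exponent

Define
$$R_i=\min\Big\{D_i,\sqrt{2\varepsilon/\mu_i}\Big\},\qquad b_i=(\varepsilon/L_i)^{1/(1+\nu_i)},\qquad r_i=\min\{b_i,w_i,R_i\}.$$
The length $R_i$ is the effective diameter at accuracy $\varepsilon$. The length $r_i$ is a radius over which a loss can be averaged at a cost of at most $\varepsilon$.

To see this, let $\varphi$ be a loss, $u\in X_i$ and $\|h\|<r_i$. Taking subgradients $g_\pm$ at $u\pm h$,
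$$\varphi(u+h)+\varphi(u-h)-2\varphi(u)\le\langle g_+-g_-,h\rangle\le2\varepsilon. \tag{1}$$

The *noise exponent* is
$$H=\max\{H_1,H_2\},\qquad H_i=d_i\min\Big\{\frac\Delta\varepsilon,\ \Big(\frac{\Delta R_i}{\varepsilon r_i}\Big)^2\Big\},$$
where the second entry is infinite if $r_i=0$. We write $d=d_1+d_2$ and $D=\max_iD_i$, and we measure polynomial factors in
$$P=d+GD/\varepsilon+D/\rho_0 .$$

## 5 Noise-Robust Saddle-Point Computation

We describe a method that reaches gap $20\varepsilon$ when $\theta:=\Delta/\varepsilon$ lies in $[1/(2d),1/2]$. The proof of Theorem 1 reduces the general case to this one.

### Entropic Proximal Steps

Give each player a temperature and a proximal weight:
$$\tau_i=\frac{\Delta}{1+2H_i},\qquad a_i=\frac{\varepsilon}{\theta R_i^2}.$$
Player $i$ chooses a density with finite entropy on $S_i=X_i+r_iB$. Given centers $z_i\in X_i$, define
$$\Psi_i(p)=\tau_i\operatorname{Ent}(p)+\frac{a_i}2\,\mathbb E_{u\sim p}\|u-z_i\|^2,\qquad \Gamma_i(p)=\Psi_i(p)+G\operatorname{dist}(m(p),X_i),$$
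$$J(p_1,p_2)=f(p_1,p_2)+\Gamma_1(p_1)-\Gamma_2(p_2).$$
We call $(p_1,p_2)$ a *$\kappa$-saddle* if $J(p_1,p_2')-J(p_1',p_2)\le\kappa$ for all such densities $p_1',p_2'$.

> **Algorithm 1: Entropic Proximal Method**
>
> 1. Choose any $z_i^0\in X_i$.
> 2. For $k=1,\dots,K$, run Algorithm 2 with centers $z_i^{k-1}$ to obtain $\hat m_1,\hat m_2$, and set $z_i^k=\Pi_{X_i}(\hat m_i)$.
> 3. Return $\frac1K\sum_{k=1}^K(z_1^k,z_2^k)$.

### Robust Equilibrium Estimation

The inner loop estimates the means of an approximate saddle of $J$.

> **Algorithm 2: Sampled Fictitious Play**
>
> For $t=1,\dots,T$ and for both players:
>
> 1. Draw $N$ independent points from the density on $S_i$ given by
> $$p_{i,t}(u)\propto\exp\Big(-\frac1{t\tau_i}\sum_{j<t}\ell_{i,j}(u)-\frac{a_i}{2\tau_i}\|u-z_i\|^2\Big).$$
> Let $\hat p_{i,t}$ be their empirical distribution and $\hat m_{i,t}$ their mean.
> 2. Let $e_{i,t}$ be the unit vector along $\hat m_{i,t}-\Pi_{X_i}\hat m_{i,t}$, or zero if this difference vanishes. Put $\lambda_{i,t}(u)=\langle e_{i,t},u-\Pi_{X_i}\hat m_{i,t}\rangle$.
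> 3. Define $\ell_{1,t}=\tilde f(\cdot,\hat p_{2,t})+G\lambda_{1,t}$ and $\ell_{2,t}=-\tilde f(\hat p_{1,t},\cdot)+G\lambda_{2,t}$.
>
> Return $\hat m_i=\frac1T\sum_t\hat m_{i,t}$.

The noise changes the exponent in step 1 by at most $\Delta/\tau_i=1+2H_i$. The next lemma shows that this perturbation costs a factor $e^{O(H_i)}$ in sampling time.

**Lemma 1.** *Let $S\subset\mathbb R^d$ be a convex body of diameter at most $\bar D$ containing a ball of radius $\rho_0$. Let $z\in S$ and $\alpha\ge\bar D^{-2}$. Let $V$ be convex and $M$-Lipschitz on $S$, and let $\tilde V$ be measurable with $|\tilde V-V|\le\beta$. Put $A=d+(M+\alpha\bar D)\bar D$.*

*For $\eta\in(0,1)$, the density $\pi\propto\exp(-\tilde V-\frac\alpha2\|\cdot-z\|^2)$ on $S$ can be sampled within total variation $\eta$ using $\big(Ae^\beta\bar D/(\rho_0\eta)\big)^C$ evaluations of $\tilde V$ in $S$, projections and arithmetic operations.*

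**Lemma 2.** *Suppose step 1 samples exactly, and let $\bar p_i=\frac1T\sum_tp_{i,t}$. There are $T,N$ polynomial in $P$ and $\log(1/\eta)$ such that, with probability at least $1-\eta$, the pair $(\bar p_1,\bar p_2)$ is a $12\Delta$-saddle and*
$$\|\hat m_i-m(\bar p_i)\|\le\zeta_i:=\frac{\Delta}{2(G+a_iD_i)}\qquad(i=1,2).$$

### Convergence Analysis

The central step shows that an approximate saddle of $J$ acts as a proximal step for $f$. We move each player's density a fraction $\theta$ of the way toward a comparison point. The entropy cost of this move can be bounded in two ways, which give the two entries of $H_i$.

**Lemma 3.** *Let $(p_1,p_2)$ be a $\kappa$-saddle, and let $z_i^+=\Pi_{X_i}m(p_i)$. For all $u_i\in X_i$,*
$$f(z_1^+,u_2)-f(u_1,z_2^+)\le\frac\kappa\theta+5\varepsilon+\sum_i\frac{a_i}2\Big(\|u_i-z_i\|^2-\|u_i-z_i^+\|^2\Big).$$

For $\kappa=12\Delta$, the first term equals $12\varepsilon$. The last sum telescopes over the steps of Algorithm 1.

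**Theorem 1.** *Under Assumption 1, suppose $\Delta\le\varepsilon/40$. There is an algorithm that succeeds using at most $P^Ce^{CH}$ queries, projections onto the sets $X_i$, random draws and real arithmetic operations.*

In particular, $\Delta=\varepsilon/(40d)$ can always be tolerated in polynomial time, with feasible queries only.

### Lower Bounds

We exclude parameter choices that make the class nearly trivial.

**Assumption 2** (non-degeneracy). *For both players, $b_i\le R_i/64$ and $\mu_i(D_i+2w_i)^{1-\nu_i}\le L_i/2$.*

When $\mu_i=0$, this requires only that $\varepsilon$ be a small constant fraction of $L_iD_i^{1+\nu_i}$. For smooth losses, it also requires $L_i/\mu_i$ to exceed a constant.

**Theorem 2.** *Under Assumption 2, let $0<\Delta\le\varepsilon/2$ and suppose $w_i\ge b_i$. Any algorithm that uses at most $Q$ queries and succeeds on all instances with these parameters has $Q+1\ge\frac13e^{cH_i}$. This holds even when both sets are balls.*

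The next result treats small margins, including $w_i=0$. Its body is a convex hull of random points, a classical source of extremal examples (Gluskin 1981).

**Theorem 3.** *Under Assumption 2, let $0<\Delta\le\varepsilon/2$ and suppose $\nu_i=0$ and $w_i<b_i$. Any algorithm that uses at most $Q$ queries and succeeds on all instances with these parameters, over all admissible sets, has $Q+1\ge e^{cH_i}/(9d_i)$.*

Neither bound restricts computation. The parameters fixed in these theorems are $d_i,D_i,w_i,L_i,\nu_i,\mu_i,\varepsilon,\Delta$. The hard instances have $P$ polynomial in $d$ and $\max_i(D_i+w_i)/\min_ib_i$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose each player has $w_i\ge b_i$ or $\nu_i=0$. For $Q\ge\max\{d,2\}$, define*
$$\delta_Q=\min_i\max\Big\{\frac{\log Q}{d_i},\ \frac{r_i}{R_i}\sqrt{\frac{\log Q}{d_i}}\Big\},$$
*and suppose $\delta_Q\le c$. If $\Delta\le c\,\varepsilon\delta_Q$, then $Q$ queries suffice on every instance with $P^C\le Q$. If $\Delta\ge C\varepsilon\delta_Q$, no algorithm with $Q$ queries succeeds on all instances.*

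## 6 Conclusion

We determined, up to constants, how much adversarial value noise a convex-concave problem tolerates at a given query budget. The second player causes no loss beyond that of its own minimization problem. The ability to query outside the feasible set can matter by a factor of nearly $\sqrt d$.

Three questions remain open. We have no matching lower bound for $\nu_i>0$ when the margin is below $b_i$. We have not optimized the polynomial factor in Theorem 1. Finally, our sampler needs $\tilde f$ to be fixed in advance, so Theorem 1 does not cover errors chosen in response to the query history.

## Appendix

### List of Appendices

- **Proof of Lemma 1**, sampling from a perturbed density.
- **Proof of Lemma 2**, analyzing the inner loop.
- **Proof of Lemma 3**, establishing the proximal inequality.
- **Proof of Theorem 1**, combining the three lemmas.
- **A Hiding Lemma**, used in both lower bounds.
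- **Proof of Theorem 2**, hiding a direction in a ball.
- **Proof of Theorem 3**, hiding a vertex of a random body.
- **Proof of Corollary 1**.

### Proof of Lemma 1

Write $\Pi=\Pi_S$ and set $\sqrt\Lambda=70Ae^{2\beta}/(\rho_0\eta)$. On all of $\mathbb R^d$, define
$$\tilde U(x)=\tilde V(\Pi x)+\frac\Lambda2\operatorname{dist}(x,S)^2+\frac\alpha2\|x-z\|^2,\qquad\tilde\pi\propto e^{-\tilde U}.$$
Evaluating $\tilde U$ takes one evaluation of $\tilde V$ in $S$. Conditioned on $S$, the density $\tilde\pi$ equals $\pi$.

**Mass outside $S$.** Let $o$ be the center of the inner ball. Use polar coordinates $x_t=o+t(y-o)$ with $y\in\partial S$ and $t\ge0$, in which the radial weight is $t^{d-1}$.

The function $W(x)=V(\Pi x)+\frac\alpha2\|\Pi x-z\|^2$ is $(M+\alpha\bar D)$-Lipschitz. We have $\tilde U\le W+\beta$ on $S$, and $\tilde U\ge W-\beta+\frac\Lambda2\operatorname{dist}(\cdot,S)^2$ everywhere. A supporting hyperplane at $y$ gives $\operatorname{dist}(x_t,S)\ge(t-1)\rho_0$ for $t\ge1$. Since $\Lambda\rho_0^2\ge A^2$,
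$$\int_1^\infty t^{d-1}e^{-\tilde U(x_t)}dt\le e^{\beta-W(y)}\int_0^\infty e^{At-\Lambda\rho_0^2t^2/2}dt\le\frac{5e^{\beta-W(y)}}{\rho_0\sqrt\Lambda}.$$

For $t\in[1-\frac1{2A},1]$, we have $t^{d-1}\ge\frac12$ and $W(x_t)\le W(y)+\frac12$. The integral over $[0,1]$ is therefore at least $e^{-\beta-W(y)}/(7A)$. The ratio of the two integrals is at most $\eta/2$ on every ray, so $\tilde\pi(\mathbb R^d\setminus S)\le\eta/2$.

**Comparison with a smooth potential.** The Moreau envelope
$$E(x)=\min_{y\in S}\Big\{V(y)+\frac\Lambda2\|x-y\|^2\Big\}$$
is convex and $\Lambda$-smooth. For $y\in S$ we have $\|x-y\|^2\ge\operatorname{dist}(x,S)^2+\|y-\Pi x\|^2$. Hence
$$0\le V(\Pi x)+\frac\Lambda2\operatorname{dist}(x,S)^2-E(x)\le\frac{M^2}{2\Lambda}\le\frac12 .$$
Convolving $E$ with $\mathcal N(0,I/(\Lambda d))$ raises it by an amount in $[0,\frac12]$. Adding $\frac\alpha2\|x-z\|^2$ then gives a smooth function $U$ with $\alpha I\preceq\nabla^2U\preceq(\alpha+\Lambda)I$ and $|U-\tilde U|\le\beta+\frac12$.

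**Mixing.** Let $k$ be the density of $\mathcal N(0,I/((\alpha+\Lambda)d))$. The Metropolis chain for $e^{-U}$ has spectral gap
$$\inf_g\frac{\frac12\iint(g(x)-g(y))^2\min\{e^{-U(x)},e^{-U(y)}\}\,k(x-y)\,dx\,dy}{\min_{t\in\mathbb R}\int(g(x)-t)^2e^{-U(x)}dx}.$$
Replacing $U$ by $\tilde U$ changes the numerator and the denominator each by a factor of at most $e^{\beta+1/2}$. This is the comparison argument of Holley and Stroock (1987). By Fact 2, the chain for $\tilde\pi$ has gap
$$\gamma\ge\frac{c\,e^{-2\beta}\alpha}{(\alpha+\Lambda)d}.$$

Start its lazy version from $\mathcal N(z,I/(\alpha+\Lambda))$. We have
$$-\beta-M\bar D+\frac\alpha2\|x-z\|^2\le\tilde U(x)-V(z)\le\beta+M\bar D+\frac{\alpha+\Lambda}2\|x-z\|^2 .$$
The starting density is thus at most $\omega\tilde\pi$, where $\omega=e^{2\beta+2M\bar D}(1+\Lambda/\alpha)^{d/2}$. After $C\gamma^{-1}\log(2\omega/\eta)$ steps, the chain is within total variation $\eta/2$ of $\tilde\pi$.

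Output the projection of the final state. Its law is within $\eta$ of $\pi$. Since $\Lambda/\alpha\le\Lambda\bar D^2$, the number of steps has the claimed form. ∎

### Proof of Lemma 2

**Sizes of the parameters.** Strong convexity and the Lipschitz bound on a ball of radius $\rho_0$ give $\mu_i\le G/\rho_0$. Also $D_i\ge2\rho_0$, $H_i\le d_i\theta$ and $\theta\ge1/(2d)$. Therefore
$$D/R_i\le P,\qquad\varepsilon/\tau_i\le4d,\qquad a_iD^2/\varepsilon\le2dP^2,\qquad GD/\Delta\le2dP. \tag{2}$$

**Concentration.** Condition on the rounds before $t$. Each $S_i$ has diameter at most $3D$, so it has a $\Delta/(4G)$-net of size at most $(1+24GD/\Delta)^d$. Apply Hoeffding's inequality at every net point and to every coordinate of the sample means.

By (2) and a union bound, an $N$ polynomial in $P$ and $\log(T/\eta)$ ensures that, with probability at least $1-\eta$, for all $t$ and $i$,
$$\sup_{x\in S_1}|f(x,\hat p_{2,t})-f(x,p_{2,t})|\le\Delta,\qquad\sup_{y\in S_2}|f(\hat p_{1,t},y)-f(p_{1,t},y)|\le\Delta,$$
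$$\|\hat m_{i,t}-m(p_{i,t})\|\le\zeta_i .$$
We work on this event. Averaging the last inequality proves the claim about the means.

**Regret.** Fix a player and drop its index. Let $\Phi_0=0$ and
$$\Phi_t=\min_p\Big\{\sum_{j\le t}\ell_j(p)+t\Psi(p)\Big\}.$$
The formula for $p_t$ gives, for every $p$,
$$\begin{aligned}\sum_{j<t}\ell_j(p)+t\Psi(p)&=\sum_{j<t}\ell_j(p_t)+t\Psi(p_t)+t\tau\operatorname{KL}(p\|p_t)\\&\ge\Phi_{t-1}+\Psi(p_t)+t\tau\operatorname{KL}(p\|p_t).\end{aligned}$$
The oscillation of $\ell_t$ is at most $B_0=6GD+2\Delta$. By the Gibbs variational formula and Hoeffding's lemma,
$$\min_p\{\ell_t(p)+t\tau\operatorname{KL}(p\|p_t)\}=-t\tau\log\mathbb E_{p_t}e^{-\ell_t/(t\tau)}\ge\ell_t(p_t)-\frac{B_0^2}{8t\tau}.$$
Thus $\Phi_t\ge\Phi_{t-1}+\ell_t(p_t)+\Psi(p_t)-B_0^2/(8t\tau)$.

By (2), we can choose $T$ polynomial in $P$ with $B_0^2(1+\log T)\le8\tau T\Delta$. Summing over $t$ gives, for every $p$,
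$$\frac1T\sum_t\big[\ell_t(p_t)+\Psi(p_t)\big]\le\frac1T\sum_t\ell_t(p)+\Psi(p)+\Delta. \tag{3}$$

**From regret to a saddle.** The affine function $\lambda_{i,t}$ lies below $\operatorname{dist}(\cdot,X_i)$ and agrees with it at $\hat m_{i,t}$. Both functions are 1-Lipschitz, and $2G\zeta_i\le\Delta$. For player 1 it follows that
$$\ell_{1,t}(p)\le f(p,p_{2,t})+G\operatorname{dist}(m(p),X_1)+2\Delta,$$
$$\ell_{1,t}(p_{1,t})\ge f(p_{1,t},p_{2,t})+G\operatorname{dist}(m(p_{1,t}),X_1)-3\Delta .$$
Let $\bar f=\frac1T\sum_tf(p_{1,t},p_{2,t})$. Each $\Gamma_i$ is convex under mixtures. Hence (3), and the same argument for player 2, give
$$\bar f+\Gamma_1(\bar p_1)\le f(p_1',\bar p_2)+\Gamma_1(p_1')+6\Delta,$$
$$-\bar f+\Gamma_2(\bar p_2)\le-f(\bar p_1,p_2')+\Gamma_2(p_2')+6\Delta$$
for all $p_1',p_2'$. Their sum is the $12\Delta$-saddle inequality. ∎

### Proof of Lemma 3

Consider player 1 and drop its index. Put $\varphi=f(\cdot,p_2)$ and $m=m(p)$. The function $\varphi$ is $\mu$-strongly convex and, by averaging, obeys the bound $2\varepsilon$ in (1).

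We construct a density $p'$ on $S$, with mean $(1-\theta)m+\theta u$, such that
$$\frac{\varphi(p')+\Psi(p')-\varphi(p)-\Psi(p)}\theta\le\varphi(u)-\varphi(p)+2\varepsilon+\frac a2\|u-z\|^2-\frac{(1-\theta)(a+\mu)}2\|u-m\|^2. \tag{4}$$

In both cases below, $p'$ is the law of $(1-\theta)Z_0+\theta Z_1$, where $Z_0\sim p$ and $Z_1\in S$ has mean $u$. Let $W=\varphi+\frac a2\|\cdot-z\|^2$. Strong convexity and $\mathbb E\|Z_1-Z_0\|^2\ge\|u-m\|^2$ give
$$W(p')\le(1-\theta)W(p)+\theta\,\mathbb EW(Z_1)-\frac{\theta(1-\theta)(a+\mu)}2\|u-m\|^2. \tag{5}$$

**Case 1: $H=d\theta$.** Here $\tau\le\varepsilon/(2d)$. Take $Z_1=u$. Then
$$\tau\operatorname{Ent}(p')-\tau\operatorname{Ent}(p)=-\tau d\log(1-\theta)\le\theta\varepsilon .$$
Adding this to (5) and using $W(p)\ge\varphi(p)$ proves (4).

**Case 2: $H=d\theta^2R^2/r^2$.** Here $\sigma^2:=\tau/a\le r^2/(2d)$. Let $q$ be $\mathcal N(u,\sigma^2I)$ conditioned on $u+rB$. By Markov's inequality, this ball has probability at least $\frac12$. Since $q$ is symmetric about $u$, inequality (1) gives $\varphi(q)\le\varphi(u)+\varepsilon$.

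Up to an additive constant, $\Psi$ equals $\tau\operatorname{KL}(\cdot\,\|\,\mathcal N(z,\sigma^2I))$. This divergence is nonnegative at $p$. At $q$ it is at most $\log2+\|u-z\|^2/(2\sigma^2)$. Since $\tau\le\varepsilon$,
$$\Psi(q)-\Psi(p)\le\varepsilon+\frac a2\|u-z\|^2 .$$
Couple $Z_0\sim p$ and $Z_1\sim q$ as in Fact 1. By that fact and (5), the left side of (4) is at most
$$\varphi(q)+\Psi(q)-\varphi(p)-\Psi(p)-\frac{(1-\theta)(a+\mu)}2\|u-m\|^2 .$$
The two preceding bounds now prove (4).

**Combining the players.** Projection gives $\|u-m\|\ge\|u-z^+\|$. Using $\theta\le\frac12$ and $\theta a=\varepsilon/R^2$,
$$(1-\theta)(a+\mu)\|u-m\|^2\ge\Big(a-\frac\varepsilon{R^2}+\frac\mu2\Big)\|u-z^+\|^2\ge a\|u-z^+\|^2-\varepsilon .$$
The last step holds because either $\varepsilon/R^2=\mu/2$ or $R=D\ge\|u-z^+\|$. Convexity also gives $\operatorname{dist}(m(p'),X)\le(1-\theta)\operatorname{dist}(m,X)$.

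Restore the indices and write
$$E_i=\frac52\varepsilon+\frac{a_i}2\Big(\|u_i-z_i\|^2-\|u_i-z_i^+\|^2\Big)-G\operatorname{dist}(m(p_i),X_i).$$
We have proved the first inequality below, and the second follows by symmetry:
$$J(p_1',p_2)-J(p_1,p_2)\le\theta\big[f(u_1,p_2)-f(p_1,p_2)+E_1\big],$$
$$J(p_1,p_2)-J(p_1,p_2')\le\theta\big[f(p_1,p_2)-f(p_1,u_2)+E_2\big].$$
The left sides sum to at least $-\kappa$, so
$$f(p_1,u_2)-f(u_1,p_2)\le\kappa/\theta+E_1+E_2 .$$

Jensen's inequality and the Lipschitz bound give $f(z_1^+,u_2)\le f(p_1,u_2)+G\operatorname{dist}(m(p_1),X_1)$, and likewise for player 2. The distance terms cancel, which proves the lemma. ∎

### Proof of Theorem 1

**Reduction.** Replace $\varepsilon$ by $\varepsilon/20$. Then $\Delta/\varepsilon\le\frac12$, no $R_i$ increases, and each $r_i$ shrinks by a factor of at most 20. So $H$ grows by a factor of at most $20^4$.

If now $\Delta<\varepsilon/(2d)$, raise it to that value, after which $H\le\frac12$. It therefore suffices to reach gap $20\varepsilon$ when $\theta\in[1/(2d),1/2]$.

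**Accuracy.** Take $K=\lceil\sum_ia_iD_i^2/(2\varepsilon)\rceil$, which is polynomial in $P$ by (2). Suppose first that sampling is exact. Apply Lemma 2 with $\eta=1/(6K)$. With probability at least $5/6$, its conclusion holds in all $K$ calls.

In call $k$, the point $z_i^k$ is within $\zeta_i$ of the point $z_i^+$ in Lemma 3. Substituting one for the other changes that lemma's inequality by at most $(G+a_iD_i)\zeta_i=\Delta/2$ per player. Hence, for all $u_i\in X_i$,
$$f(z_1^k,u_2)-f(u_1,z_2^k)\le18\varepsilon+\sum_i\frac{a_i}2\Big(\|u_i-z_i^{k-1}\|^2-\|u_i-z_i^k\|^2\Big).$$
Average over $k$ and use convexity and concavity. The output has gap at most $19\varepsilon$.

**Cost.** Implement each of the $2KTN$ draws by Lemma 1, with $\eta=1/(12KTN)$. Coupling the draws in order adds at most $1/6$ to the failure probability.

The lemma applies with $\bar D=3D$, $M=2G/\tau_i$, $\beta=1+2H_i$ and $\alpha=a_i/\tau_i\ge D^{-2}$. The convex function $V$ is obtained by replacing $\tilde f$ with $f$ in the exponent. One evaluation of $\tilde V$ takes at most $TN$ queries, and a projection onto $S_i$ is computed from one onto $X_i$. By (2), the total cost is $P^Ce^{CH}$. ∎

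### A Hiding Lemma

By symmetry, take $i=1$ in both lower bounds, and drop this index. Rescale lengths and values so that $R=2$ and $\varepsilon=1$. Then
$$D\ge2,\qquad\mu\le\tfrac12,\qquad\Delta\le\tfrac12,\qquad b\le\tfrac1{32},\qquad L=b^{-1-\nu}.$$
Let $X_2$ be a centered ball of diameter $D_2$. We use payoffs
$$f_\psi(x,y)=\psi(x)+\frac\mu2\|x\|^2-\frac{\mu_2}2\|y\|^2 .$$
By Assumption 2, such a payoff satisfies Assumption 1 whenever $\psi$ is convex and its subgradients are $\nu$-Hölder with constant $L/2$. Call such a function $\psi$ *admissible*.

**Lemma 4.** *Let $\psi$ be a random admissible function that always satisfies $\min_{X\cap B}\psi\le-2$. Let $\psi_0\ge0$ be a fixed continuous function such that*
$$\Pr\big[|\psi(x)-\psi_0(x)|>\Delta\big]\le\xi\qquad\text{for every }x\in\Omega .$$
*Any algorithm that uses at most $Q$ queries and succeeds on all instances has $(Q+1)\xi\ge2/3$.*

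*Proof.* Let the oracle return $f_{\psi_0}$ wherever $|\psi-\psi_0|\le\Delta$, and $f_\psi$ elsewhere. This is a valid oracle for $f_\psi$.

Fix the algorithm's coins and run it on $f_{\psi_0}$. Its queries and its output do not depend on $\psi$. With probability at least $1-(Q+1)\xi$, all these points satisfy $|\psi-\psi_0|\le\Delta$. The true run is then identical, and its output has $\psi(\bar x)\ge-\frac12$. The gap is then at least $-\frac12+2-\frac14>1$. Averaging over the coins proves the claim. ∎

### Proof of Theorem 2

Here $r=b$. Let $X$ be the centered ball of diameter $D$, and put
$$s=\min\Big\{\frac\Delta{180b},\sqrt{\frac\Delta{18}}\Big\},\qquad\rho=\max\{10b,s\}.$$
Then $s\le\rho\le\frac13$ and $18s\rho\le\Delta$.

**Construction.** For a unit vector $v$, define
$$g_v(x)=\max\Big\{\langle u,x\rangle-\frac\rho2\|u\|^2:\ \|u\|\le1,\ \langle u,v\rangle\le s\Big\}.$$
Let $g$ be the same maximum without the constraint involving $v$. Both functions are convex, 1-Lipschitz and $(1/\rho)$-smooth.

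Let $\chi(t)$ equal $0$ for $t\le3$, $(t-3)^2/2$ for $3\le t\le4$, and $t-\frac72$ for $t\ge4$. Set
$$\psi_v(x)=\chi\Big(\frac{g_v(x)}\rho+2\langle v,x\rangle\Big)-2\langle v,x\rangle,\qquad\psi_0(x)=\chi\Big(\frac{g(x)}\rho\Big)\ge0 .$$
Since $g_v(v)\le s\le\rho$, we have $\psi_v(v)=-2$.

**Admissibility.** The function $\psi_v$ is convex because $\chi$ is convex and nondecreasing. Its gradient is $\chi'\nabla g_v/\rho-2(1-\chi')v$, which has norm at most $1/\rho$. This gradient is Lipschitz with constant $(1/\rho+2)^2+1/\rho^2\le5/\rho^2$. At points a distance $t$ apart, the gradients therefore differ by at most
$$\frac5\rho\min\{1,t/\rho\}\le\frac{5t^\nu}{\rho^{1+\nu}}\le\frac L2t^\nu .$$

**Hiding.** Suppose $|\langle v,x\rangle|\le s\|x\|$. The maximizer for $g(x)$ is $x/\max\{\rho,\|x\|\}$. It satisfies the extra constraint, so $g_v(x)=g(x)$.

If $\|x\|\le9\rho$, then $0\le\chi'\le1$ gives
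$$|\psi_v(x)-\psi_0(x)|\le2|\langle v,x\rangle|\le18s\rho\le\Delta .$$
If $\|x\|>9\rho$, then
$$\frac{g(x)}\rho-2|\langle v,x\rangle|\ge\frac{\|x\|}{2\rho}-\frac12\ge4 .$$
Both arguments of $\chi$ then lie in its affine part, so $\psi_v(x)=\psi_0(x)$.

Draw $v$ uniformly from the sphere. By Fact 3, Lemma 4 applies with $\xi=2e^{-cds^2}$. Since $ds^2\ge cH_1$, the theorem follows. ∎

### Proof of Theorem 3

Here $r=w<\frac1{32}$ and $L\ge32$. Put
$$n=(9d(Q+1))^4,\qquad s^2=\frac{C_0\log n}d,\qquad\rho=8s+4w .$$
Choose the constant $C_0\ge1$ so that the bound in Fact 3 is at most $n^{-5}$.

We show that no algorithm with $Q$ queries succeeds if $32s\rho\le\Delta$. This proves the theorem, since success then forces $256s^2+128sw>\Delta$. That gives $ds^2\ge cH_1$ and hence $n\ge e^{cH_1}$.

Assume from now on that $32s\rho\le\Delta$. Then $s\le\frac1{22}$ and $\rho\le\frac12$.

**The body.** Draw independent uniform unit vectors $v_{jk}$ for $j,k\in\{1,\dots,n\}$. Let $X$ be the convex hull of $sB$ and all these vectors. Let $X^{(j)}$ be the same hull with group $j$, the vectors $v_{j1},\dots,v_{jn}$, left out. For a fresh uniform unit vector $v$, define
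$$F(x)=\mathbb E_v\operatorname{dist}(x-\rho v,X),\qquad F_j(x)=\mathbb E_v\operatorname{dist}(x-\rho v,X^{(j)}).$$

Write any point of $X$ as a convex combination of the generators. Moving the weight of group $j$ to the origin gives a point of $X^{(j)}$, and displaces the point by at most that weight. Applying this to the projection of an arbitrary $y$, and then taking expectations, gives
$$\sum_j\big[\operatorname{dist}(y,X^{(j)})-\operatorname{dist}(y,X)\big]\le1,\qquad\sum_j\big[F_j(x)-F(x)\big]\le1. \tag{6}$$
All summands are nonnegative.

Since $\rho s\ge8/d$, the ball $2B\supset\Omega$ has a $\rho s$-net of size at most $(2d)^d$. We claim that, with positive probability, both of the following hold.

1. All distinct vectors satisfy $|\langle v_{jk},v_{j'k'}\rangle|\le s$.
2. For every $j$ and every net point $x$, at most a fraction $n^{-5}+n^{-1/4}$ of the indices $k$ satisfy $|\operatorname{dist}(x-\rho v_{jk},X^{(j)})-F_j(x)|>\rho s$.

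The first property fails with probability at most $1/n$. For the second, condition on $X^{(j)}$, which is independent of group $j$. The distance is a $\rho$-Lipschitz function of $v_{jk}$, so each index violates the bound with probability at most $n^{-5}$. By Hoeffding's inequality and a union bound, the second property fails with probability at most $n(2d)^de^{-2\sqrt n}<\frac12$. Fix vectors with both properties.

**The functions.** Let $h_j$ be the support function of $X^{(j)}$. For $v=v_{jk}$, define
$$q_x(u)=\langle u,x-\rho v\rangle-h_j(u),\qquad\psi_{jk}(x)=8\max\big\{q_x(u):\ \|u\|\le1,\ \langle u,v\rangle\le-\tfrac12\big\}.$$
This function is convex and 8-Lipschitz, hence admissible. Since $h_j\ge0$,
$$\psi_{jk}(v_{jk})\le-4(1-\rho)\le-2 .$$

Suppose $\operatorname{dist}(x,X^{(j)})\le w+s$. Every $u\in B$ with $\langle u,v\rangle>-\frac12$ then has $q_x(u)<w+s+\rho/2$. By property 1, $|\langle v,\cdot\rangle|\le s$ on $X^{(j)}$, so
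$$q_x(-v)\ge\rho-(w+2s)-s=w+s+\rho/2 .$$
The constraint involving $v$ can therefore be dropped from the maximum. By the dual formula for distance,
$$\psi_{jk}(x)=8\operatorname{dist}(x-\rho v_{jk},X^{(j)}). \tag{7}$$

**Hiding.** Fix $x\in\Omega$. By (6), all but at most $1/s+1/(\rho s)\le2d$ groups $j$ satisfy both
$$\operatorname{dist}(x,X^{(j)})\le w+s\qquad\text{and}\qquad0\le F_j(x)-F(x)\le\rho s .$$
For such a group, apply property 2 at a net point nearest to $x$. The distance and $F_j$ are both 1-Lipschitz in $x$. With (7), all but a fraction $n^{-5}+n^{-1/4}$ of the indices $k$ satisfy
$$|\psi_{jk}(x)-8F(x)|\le8(3\rho s+\rho s)=32s\rho\le\Delta .$$

Draw $(j,k)$ uniformly and take $\psi_0=8F\ge0$. Lemma 4 applies with
$$\xi=\frac{2d}n+n^{-5}+n^{-1/4}\le\frac1{3(Q+1)},$$
so no algorithm with $Q$ queries succeeds. ∎

### Proof of Corollary 1

At $\Delta=\varepsilon\delta_Q$, the definition of $\delta_Q$ gives $H=\log Q$. Multiplying $\Delta$ by $t\le1$ multiplies $H$ by at most $t$. Multiplying $\Delta$ by $t\ge1$ multiplies $H$ by at least $t$.

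For a small constant $t$, the cost in Theorem 1 is at most $P^C\sqrt Q$. This is at most $Q$ once $Q\ge P^{2C}$.

For a large constant $t$, we still have $\Delta\le\varepsilon/2$ because $\delta_Q\le c$. Apply Theorem 2 or Theorem 3 to the player attaining $H$. A successful algorithm would need $Q+1\ge Q^{ct}/(9d)$, which is false since $Q\ge\max\{d,2\}$. Larger noise levels only make the problem harder. ∎
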